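# Exact Bias and Minimax Risk in Dynamic Bayesian Multitaper Spectral Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dynamic Bayesian multitaper (DBMT) method of Das and Babadi forms a spectrogram by smoothing multitaper eigen-coefficients across windows. Its known bias and variance bounds are asymptotic, approximate the smoother, and assume that the state-space parameters are known. In this paper, we obtain the exact bias and a two-sided variance estimate at every sample size. They show that the DBMT estimate has a shrinkage bias that does not vanish with the record length. We then construct a corrected estimator whose parameters are fitted from the data. Its pooled version has the Cramér–Rao variance to leading order. Finally, we determine the minimax risk over Hölder spectra up to constants, uniformly in the window length, the number of windows, the correlation between windows and the noise level. The pooled estimator attains this risk without knowing the correlation.

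**Index Terms**—Multitaper analysis, state-space models, Kalman smoothing, bias-variance trade-off, minimax estimation

## I. Introduction

Spectrograms of physiological, acoustic and geophysical recordings are often computed by applying Thomson's multitaper (MT) method [2] to one window at a time. This ignores the dependence between windows and treats measurement noise as signal. The DBMT method [1] and the related state-space multitaper method [3] address both problems with a state-space model for the eigen-coefficients.

The main theoretical results of [1], Theorems 1 and 2 there, concern the estimate $\widehat D_n(f)$ of a spectrum $D$ in window $n$. With $K$ tapers of average concentration $\bar\lambda$ and noise variance $\sigma^2$, they read
$$
\begin{aligned}
|\mathbb E\widehat D_n(f)-D(f)|&\le (1-\bar\lambda)\kappa_n\sup D+|1-\kappa_n|D(f)+\mu_n\sigma^2+\kappa_n\,o(1),\\
\operatorname{Var}\widehat D_n(f)&\le \frac2K\Big[\sup_f\{\kappa_n(f) D(f)+\mu_n(f)\sigma^2\}\Big]^2,
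\end{aligned}\tag{1}
$$
where $\kappa_n$ and $\mu_n$ are the signal and noise gains of the smoother.

These bounds have three limitations. First, they use a steady-state approximation and do not determine the actual bias. Second, they replace the fitted parameters by the true ones, although the true parameters already determine $D$. Third, neither bound tends to zero as the number $N$ of windows grows, and they are not compared with what other estimators can achieve.

In this paper, we address all three under the model of [1]. Theorems 1 and 2 give the exact bias and the sharp variance constant. Theorem 3 allows fitted parameters and removes the terms $|1-\kappa_n|D(f)+\mu_n\sigma^2$ from the bias. It also gives a pooled estimate with variance $D(f)^2/(K\nu)$ to leading order, where $\nu$ is an explicit effective number of windows. Theorem 4 shows that, for smoothness $s$, window length $W$ and correlation $\alpha$ between windows, the minimax relative mean squared error has order
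$$
\min\Big\{1,\;W^{-2s}+(W\nu)^{-\frac{2s}{2s+1}}+\frac1{W(1+N(1-\alpha))}\Big\}.
$$
The last term is the price of not knowing $\alpha$.

Section II sets up the problem and reviews related work. Section III defines the estimators, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. The State-Space Model

We observe $N\ge2$ windows $\mathbf y_n\in\mathbb R^W$. Each is a signal $\int e^{i2\pi\beta t}dz_n(\beta)$, $1\le t\le W$, plus independent white Gaussian noise of known variance $\sigma^2>0$. Frequency integrals run over one period. As in [1],
$$dz_{n+1}=\alpha\,dz_n+d\epsilon_n,\qquad 0\le\alpha<1,$$
where the innovations are independent and Gaussian with spectrum $q$, and the recursion is stationary. The signal spectrum is $D=q/(1-\alpha^2)$, which we assume positive and bounded. (The denominator is printed as $1-\alpha$ in [1].) The data are therefore zero-mean Gaussian with covariance
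$$
\Sigma=A_\alpha\otimes T(D)+\sigma^2I,\qquad (A_a)_{nn'}=a^{|n-n'|},\qquad T(g)_{tt'}=\int g(\beta)e^{i2\pi\beta(t-t')}d\beta. \tag{2}
$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The standard deviation is denoted by $\operatorname{sd}$. Matrix inequalities are in the semidefinite order.

### B. The DBMT Estimate

Fix a frequency $f$ and real orthonormal tapers $u^{(1)},\dots,u^{(K)}$. Let $U$ have columns $(u_t^{(k)}e^{i2\pi ft})_t$. The eigen-coefficients are $Y_n^{(k)}=(U^H\mathbf y_n)_k$.

For a trial level $x>0$ and a trial correlation $a\in[0,1]$, put
$$
C=xA_a+\sigma^2I,\qquad H=xA_aC^{-1},\qquad h=He_n,\qquad P_n=\sigma^2H_{nn},\qquad \nu=\operatorname{tr}H^2, \tag{3}
$$
where $e_n$ is the $n$th coordinate vector. In the setting analyzed in [1], the fixed interval smoother acts separately at each frequency. With our normalization and a stationary initial state, it returns $h^\top Y^{(k)}$ with posterior variance $P_n\le x$. The DBMT estimate and its gains are
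$$
\widehat D_n(x,a)=\frac1K\sum_{k=1}^K|h^\top Y^{(k)}|^2,\qquad \kappa_n=h^\top A_\alpha h,\qquad \mu_n=|h|^2 .
$$
In the theorems, omitted arguments are the true values $(D(f),\alpha)$.

The spectral window $\psi(\beta)=K^{-1}\sum_k|\sum_tu_t^{(k)}e^{i2\pi(f-\beta)t}|^2$ is a probability density. The tapers enter our results through
$$
\Delta=\int(D-D(f))\psi,\qquad \omega^2=\int(D-D(f))^2\psi,\qquad \chi=\frac{\|U^\top U\|_F^2}K\le1 .
$$
For Slepian tapers of half-bandwidth $B$, let $o_B=\sup_{|\beta-f|\le B}|D(\beta)-D(f)|$. Appendix A shows that
$$
|\Delta|\le o_B+(1-\bar\lambda)\sup D,\qquad \omega^2\le o_B^2+(1-\bar\lambda)(\sup D)^2,\qquad \chi\le4(1-\bar\lambda), \tag{4}
$$
where the last inequality requires $B\le f\le\frac12-B$.

### C. Connection to Existing Literature

For one stationary record, the asymptotic MT theory of Lii and Rosenblatt [6] was made quantitative by Abreu and Romero [7] and by Karnik, Romberg and Davenport [8]. Proposition 1 below uses Gaussian moment calculations of the same kind. Minimax Toeplitz covariance estimation is studied in [9], [10], without correlation between replicates or a separate noise term.

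Among the successors of [1], the method of [4] adapts its parameters heuristically. Rupasinghe and Babadi [5] extend (1) to spiking observations, and their bias bound retains the term $|1-\kappa_n|$. Their estimator adds the posterior covariance to the squared posterior mean, and we use the same correction.

Kutoyants [11] builds asymptotically efficient adaptive Kalman filters from a moment estimate and a one-step likelihood correction. We follow that plan, using the scoring step of Anderson [12] and the idea of matching Haar variances [13]. The difficulty here is to obtain finite-sample bounds that remain valid as $\alpha\to1$ and at every noise level, including regimes where $1-\alpha$ cannot be estimated to within a constant factor.

### D. Problem Formulation

We wish to estimate $D(f)$ when both $D$ and $\alpha$ are unknown. For this purpose we assume that a range
$$d\le D\le\Lambda d,\qquad \Lambda>1, \tag{5}$$
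is given. Theorems 1 and 2 do not use (5).

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Lambda$ and, where they occur, on the smoothness $s$ and the moment order $p$. They do not depend on $N,W,K,n,f,\alpha,d$ or $\sigma$.

## III. Data-Driven Estimators

### A. Pooling the Windows

For symmetric matrices $M$ and $G$ with $\operatorname{tr}G=1$, define
$$\mathcal Q(M)=\sum_{n,n'}M_{nn'}\,\mathbf y_n^\top G\,\mathbf y_{n'} .$$
The *MT kernel* is $G=\operatorname{Re}(UU^H)/K$. For this kernel, $\widehat D_n=\mathcal Q(hh^\top)$ and $\|G\|_F^2=(1+\chi)/(2K)$.

For any kernel, put $\bar D=\operatorname{tr}(GT(D))$ and $\Delta=\bar D-D(f)$, in agreement with Section II. By (2),
$$\mathbb E\mathcal Q(M)=\bar D\operatorname{tr}(MA_\alpha)+\sigma^2\operatorname{tr}M. \tag{6}$$
Our pooled statistic is
$$\Phi(x,a)=\mathcal Q(M)-\sigma^2\operatorname{tr}M,\qquad M=\frac x\nu\,C^{-1}H. \tag{7}$$
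Note that $\operatorname{tr}(MA_a)=1$. For the MT kernel, (7) is a Fisher scoring step for the level $x$, with the tapers treated as independent.

### B. Estimating the Correlation

For an integer $1\le b\le N/2$, form $J=\lfloor N/2b\rfloor$ disjoint groups of $2b$ consecutive windows. Let $w_j^\pm\in\mathbb R^N$ equal $(2b)^{-1/2}$ on the first half of group $j$, $\pm(2b)^{-1/2}$ on its second half, and zero elsewhere. Put
$$
V_b^\pm=\frac1{JW}\sum_{j=1}^J\Big|\sum_nw_{j,n}^\pm\mathbf y_n\Big|^2-\sigma^2,\qquad v_b^\pm(a)=(w_1^\pm)^\top A_aw_1^\pm,\qquad R_b=\frac{v_b^-}{v_b^+}.
$$
Then $\mathbb EV_b^\pm=r\,v_b^\pm(\alpha)$ with $r=\int D$, so the ratio of the means does not involve $D$. Let $I_1=[0,1]$, and let $I_b=[1-\frac1{4b},1]$ for $b\ge2$. Write $\operatorname{clip}$ for projection onto $[d/2,2\Lambda d]$.

**Algorithm 1** (Corrected and pooled DBMT estimates)

1. Let $b^*$ be the largest power of two $b\le N/2$ with $V_b^+\ge db/3$, or $1$ if there is none. Set $\hat b=\max\{1,\lfloor b^*/(48\Lambda)\rfloor\}$.
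2. Let $\hat\alpha$ minimize $\big|R_{\hat b}(a)-V_{\hat b}^-/\max\{V_{\hat b}^+,d\hat b/3\}\big|$ over $a\in I_{\hat b}$.
3. Compute $x_1=\operatorname{clip}\Phi(d,\hat\alpha)$ and the *pooled estimate* $\widetilde D=\operatorname{clip}\Phi(x_1,\hat\alpha)$.
4. For the MT kernel, compute the *corrected spectrogram* $\widetilde D_n=\widehat D_n(\widetilde D,\hat\alpha)+P_n(\widetilde D,\hat\alpha)$.

The first two steps are shared by all frequencies.

## IV. Theoretical Analysis

### A. Filter Bank Interpretation

The DBMT estimate is the ordinary MT estimate of the combined window $\sum_jh_j\mathbf y_j$. This gives its moments for any fixed weights, including the approximate weights used in [1].

**Proposition 1.** *For a deterministic $h\in\mathbb R^N$, let $\kappa=h^\top A_\alpha h$, $\mu=|h|^2$ and $S_h=\kappa D(f)+\mu\sigma^2$. With the MT kernel, $F=\mathcal Q(hh^\top)$ satisfies*
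$$
\mathbb EF=S_h+\kappa\Delta,\qquad \big|\sqrt K\operatorname{sd}F-\sqrt{1+\chi}\,S_h\big|\le\sqrt2\,\kappa\omega,\qquad \operatorname{Var}F\le\frac{1+\chi}K(\kappa\sup D+\mu\sigma^2)^2 .
$$

### B. Bias and Variance Analysis

The first two theorems use the true parameters, as (1) does. They hold for all $N,W,K$ and every window. Write $\Phi^*=\Phi(D(f),\alpha)$ and $\eta=(1-\alpha)/(1+\alpha)$.

**Theorem 1.** *We have $\kappa_nD(f)+\mu_n\sigma^2=D(f)-P_n$, so $\kappa_n<1$. The biases are*
$$\mathbb E\widehat D_n-D(f)=-P_n+\kappa_n\Delta,\qquad \mathbb E\Phi^*-D(f)=\Delta .$$
*Moreover,*
$$P_n\ge\frac{D(f)\sigma^2}{\sqrt{(D(f)+\eta\sigma^2)(D(f)+\sigma^2/\eta)}} . \tag{8}$$

**Theorem 2.** *With the MT kernel,*
$$
\big|\sqrt K\operatorname{sd}\widehat D_n-\sqrt{1+\chi}\,(D(f)-P_n)\big|\le\sqrt2\,\kappa_n\omega,\qquad
\big|\sqrt{K\nu}\operatorname{sd}\Phi^*-\sqrt{1+\chi}\,D(f)\big|\le\sqrt2\,\omega .
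$$
*The variance bound in (1) holds for the exact smoother with $1+\chi$ in place of $2$.*

The next theorem removes the assumption that the parameters are known.

**Theorem 3.** *Assume (5), and let $G$ be a deterministic kernel. Put*
$$
\gamma=\frac{\|G\|_F}{\sqrt\nu},\qquad \delta^2=\frac1{W\nu}+\frac1{W(1+N(1-\alpha))},\qquad \mathcal E=\frac{|\Delta|}d+\gamma+\delta,
$$
*and suppose that $\mathcal E\le1/4$. Then*
$$\|\widetilde D-\Phi^*\|_2\lesssim d(\delta+\gamma\mathcal E),\qquad \|\widetilde D-D(f)\|_2\lesssim d\,\mathcal E. \tag{9}$$
*For the MT kernel and every window $n$,*
$$\|\widehat D_n(\widetilde D,\hat\alpha)-\widehat D_n\|_2+\|P_n(\widetilde D,\hat\alpha)-P_n\|_2\lesssim d\,\mathcal E. \tag{10}$$
*In particular, $|\mathbb E\widetilde D_n-D(f)|+|\operatorname{sd}\widetilde D_n-\operatorname{sd}\widehat D_n|\lesssim d\,\mathcal E$.*

The analysis in [1] also takes the innovation spectrum to be the same in every window. This can be relaxed.

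**Corollary 1.** *Let $dz_1$ have spectrum $D_1$, and let the innovation entering window $n\ge2$ have spectrum $(1-\alpha^2)D_n$. Suppose that $|D_n/D-1|\le\zeta\le1/4$ for all $n$, where $D$ satisfies (5). With the MT kernel, $\widetilde D$ estimates the signal spectrum at $f$ of each window with root mean squared error $O(d(\mathcal E+\zeta))$.*

The proofs are in Appendices A and B.

***Remark 1.*** The right side of (8) does not depend on $N$, $W$ or $K$. The uncorrected DBMT estimate therefore stays biased even when $\Delta\to0$, and by (10) it does so with our fitted parameters as well. For the exact gains, the terms $|1-\kappa_n|D(f)+\mu_n\sigma^2$ in (1) equal $P_n+2\mu_n\sigma^2$, whereas the true shrinkage is $P_n$. The values $\kappa_n\ge1$ reported in [1] cannot occur for the exact smoother at the true parameters.

***Remark 2.*** Suppose that $\mathcal E$, $\omega/d$, $\chi$ and $\delta/\gamma$ tend to zero. Theorems 1–3 give
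$$\mathbb E(\widetilde D-D(f))^2=(1+o(1))\Big[\Delta^2+\frac{D(f)^2}{K\nu}\Big].$$
For $K$ independent circular Gaussian vectors with covariance $C$, the Fisher information for $x$ is $K\operatorname{tr}[(C^{-1}A_\alpha)^2]=K\nu/x^2$. The variance term is thus the Cramér–Rao bound of the eigen-coefficient model with $\alpha$ known.

***Remark 3.*** For fixed $\alpha$ and $\rho=D(f)/\sigma^2$, Szegő's limit theorem gives
$$\lim_{N\to\infty}\frac\nu N=\frac{\rho^2\,(\rho+(\eta+\eta^{-1})/2)}{[(\rho+\eta)(\rho+\eta^{-1})]^{3/2}} .$$
Pooling therefore improves the variance in (1) by a factor of order $N$. The limit has order $1$ for $\rho\ge1/\eta$, order $\sqrt{\rho\eta}$ for $\eta\le\rho\le1/\eta$, and order $\rho^2/\eta$ for $\rho\le\eta$. The square root is familiar from noisy observations of diffusions [14].

Plain averaging, $M=I/N$, does not achieve this variance. For a flat spectrum and small noise it loses a factor tending to $(1+\alpha^2)/(1-\alpha^2)$.

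### C. Minimax Optimality

Fix $s>0$ and let $j=\lceil s\rceil-1$. Let $\mathcal D$ be the set of even periodic spectra that satisfy (5) and
$$|D^{(j)}(\beta)-D^{(j)}(\beta')|\le\Lambda d\,|\beta-\beta'|^{s-j}.$$
Put $\nu_a=\nu(d,a)$ and
$$
\mathcal R(\alpha)=\min\Big\{1,\;W^{-2s}+(W\nu_\alpha)^{-\frac{2s}{2s+1}}+\frac1{W(1+N(1-\alpha))}\Big\}. \tag{11}
$$

To cover every $s$, we use the flat-top lag window of [15], which amounts to a multitaper kernel with signed weights:
$$
(G_m)_{tt'}=\min\Big\{1,\Big(2-\frac{|t-t'|}m\Big)_+\Big\}\frac{\cos2\pi f(t-t')}{W-|t-t'|}. \tag{12}
$$
Let $\hat m$ be the largest power of two not exceeding $\max\{1,\min\{W/4,(W\nu_{\hat\alpha})^{1/(2s+1)}\}\}$. Run Algorithm 1 with $G_{\hat m}$. If $W<4$, set $\widetilde D=d$.

**Theorem 4.** *For all $N\ge2$, $W\ge1$, $\sigma>0$, $\alpha\in[0,1)$ and $f$, the following hold.*

*(a) The estimator just defined satisfies $\sup_{D\in\mathcal D}\mathbb E_{D,\alpha}(\widetilde D-D(f))^2\lesssim d^2\mathcal R(\alpha)$.*

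*(b) Every estimator $\check D$ satisfies*
$$\sup_{D\in\mathcal D}\ \sup_{\alpha\le a\le(1+\alpha)/2}\mathbb E_{D,a}(\check D-D(f))^2\gtrsim d^2\mathcal R(\alpha),$$
*and $\mathcal R(a)\asymp\mathcal R(\alpha)$ on this interval.*

*(c) If $\alpha$ is known, the minimax risk over $\mathcal D$ has the order of $d^2\mathcal R(\alpha)$ with the last term of (11) deleted.*

The proof is in Appendix C.

***Remark 4.*** The first term in (11) is a resolution limit, since the data carry no information about lags of $W$ or more. The second is the usual nonparametric rate for $W\nu$ observations. The third arises because changing $D$ and $\alpha$ together can leave $q$ almost unchanged. It dominates, for example, when $s>1/2$, $1-\alpha=1/N$, the noise is negligible and $N^{2s}\gg W\gg1$.

## V. Concluding Remarks

The bias of the DBMT estimate is a taper term minus the posterior variance of the smoother. The posterior variance can be restored using fitted parameters, and pooling the windows attains the minimax rate at every correlation and noise level.

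As in [1], the data are Gaussian and $\sigma^2$ is known. The data-driven results also use the range (5), and their constants grow with $\Lambda$. They concern Algorithm 1; we make no claim about the limit of the EM iteration in [1] or about the log-DBMT estimator.

## Appendix A: Proofs of Theorems 1 and 2

### A. Proof of (4) and Proposition 1

The density $\psi$ gives mass $\bar\lambda$ to $[f-B,f+B]$, which proves the first two bounds in (4). Let $\Pi$ be the Toeplitz matrix of the indicator of this band, so that $0\le\Pi\le I$. If the band and its reflection do not overlap, both $\|(I-\Pi)U\|_F^2$ and $\|\Pi\bar U\|_F^2$ are at most $K(1-\bar\lambda)$. The third bound follows from $U^\top U=\bar U^H\Pi U+\bar U^H(I-\Pi)U$.

The vector $\xi=\sum_jh_j\mathbf y_j$ has covariance $T_h=S_hI+\kappa T(D-D(f))$, and $F=|U^H\xi|^2/K$. This gives the mean. By Isserlis' formula,
$$K\operatorname{sd}F=\big(\|U^HT_hU\|_F^2+\|U^\top T_hU\|_F^2\big)^{1/2}.$$
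The right side is a seminorm of $T_h$, with value $\sqrt{K(1+\chi)}$ at $I$. Bessel's inequality gives $\|T(g)U\|_F^2\le K\int g^2\psi$, so its value at $T(D-D(f))$ is at most $\sqrt{2K}\,\omega$. The triangle inequality proves the second claim. The third follows from
$$\operatorname{Var}F=2\|T_h^{1/2}GT_h^{1/2}\|_F^2\le2\|T_h\|^2\|G\|_F^2.\qquad\blacksquare$$

### B. Proof of Theorem 1

Let $x=D(f)$. Since $HCH=xA_\alpha-\sigma^2H$, we have $\kappa_nx+\mu_n\sigma^2=h^\top Ch=x-P_n$. The biases follow from Proposition 1 and (6).

The number $P_n$ is the least mean squared error for one state of a stationary AR(1) sequence of variance $x$, given $N$ noisy observations. Observing the doubly infinite sequence can only reduce it. Wiener's formula gives the reduced error as
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{x(1-\alpha^2)\sigma^2\,d\phi}{x(1-\alpha^2)+\sigma^2(1+\alpha^2-2\alpha\cos\phi)},$$
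which equals the right side of (8). ∎

### C. Proof of Theorem 2

The first inequality is Proposition 1 with $S_h=D(f)-P_n$.

For the second, let $\varphi_j$ be orthonormal eigenvectors of $A_\alpha$ with eigenvalues $a_j$. Put $x=D(f)$, $c_j=xa_j+\sigma^2$ and $g_j=xa_j/c_j$. The variables $F_j=\mathcal Q(\varphi_j\varphi_j^\top)$ are independent, and
$$\Phi^*=\text{const}+\nu^{-1}\sum_jg_j\,\frac{xF_j}{c_j}.$$
By Proposition 1, $\sqrt K\operatorname{sd}(xF_j/c_j)$ is within $\sqrt2\,\omega$ of $\sqrt{1+\chi}\,x$. The quantity $\sqrt{K\nu}\operatorname{sd}\Phi^*$ is the root mean square of these numbers with weights $g_j^2/\nu$, which sum to one. This proves the inequality.

Finally, let $x^*=\sup D$. The eigenvalues of $H$ increase with $x$, so
$$\kappa_nx^*+\mu_n\sigma^2=e_n^\top H(x^*A_\alpha+\sigma^2I)He_n\le x^*-P_n(x^*,\alpha).$$
By Theorem 1 and continuity in $x$, the right side is at most the supremum in (1). The last bound of Proposition 1 completes the proof. ∎

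## Appendix B: Analysis of the Data-Driven Estimators

By scaling, take $d=1$. Moment bounds below hold for every fixed $p\ge2$. We use the coordinates
$$
\theta=(x,\tau),\qquad \tau=\log(1-a+\varepsilon_0),\qquad \varepsilon_0=\frac{\sigma^2}{N(N+\sigma^2)} .
$$
Let $\Theta$ be the rectangle corresponding to $x\in[\frac12,2\Lambda]$ and $a\in[0,1]$. Denote the true point by $\theta_0=(D(f),\tau_0)$ and its matrix $C$ by $C_0$. Let $\Theta_0=\{\theta\in\Theta:|\tau-\tau_0|\le1\}$.

A centered Gaussian quadratic form $F$ satisfies $\|F\|_p\le(p-1)\|F\|_2$ [16, Ch. 5]. Since $\Sigma\le\Lambda C_0\otimes I$, it follows that
$$\|\mathcal Q(M)-\mathbb E\mathcal Q(M)\|_p\lesssim\|C_0^{1/2}MC_0^{1/2}\|_F\|G\|_F . \tag{13}$$

For $a<1$ and $\eta_a=(1-a)/(1+a)$, the tridiagonal inverse of $A_a$ can be written as
$$A_a^{-1}=\eta_aL_++\eta_a^{-1}L_-+L_0, \tag{14}$$
where $z^\top L_\pm z=\frac14\sum_{n<N}(z_{n+1}\pm z_n)^2$ and $z^\top L_0z=\frac12(z_1^2+z_N^2)$.

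Also, $a^j\ge1-j(1-a)$, and the mean of $|i-j|$ over $1\le i,j\le k$ is at most $k/3$. Hence
$$\frac1k\sum_{i,j\le k}a^{|i-j|}\ge k\Big(1-\frac{k(1-a)}3\Big). \tag{15}$$

### A. Uniform Properties of the Smoother

**Lemma 1.** *On $\Theta$, $h$ is nonnegative and $\sum_jh_j\le1$. For the MT kernel, $\|\sup_\Theta\widehat D_n\|_p\lesssim1$.*

*Proof.* By continuity we may take $a<1$. The matrix $A_a^{-1}$ has equal nonpositive entries next to the diagonal and nonnegative row sums. Hence
$$H^{-1}=I+\frac{\sigma^2}xA_a^{-1}=\operatorname{diag}(c_j)+c\mathcal L,$$
where $c_j\ge1$, $c\ge0$ and $\mathcal L$ is the Laplacian of the path graph. Such a matrix has a nonnegative inverse.

Summing all rows of $H^{-1}h=e_n$ gives $\sum c_jh_j=1$. Summing the first $j<n$ rows gives $c(h_{j+1}-h_j)=\sum_{i\le j}c_ih_i$. Together with the symmetric identity, this shows that $h$ increases up to index $n$ and then decreases. (If $c=0$, it is supported at $n$.)

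Thus $h=\int_0^{h_n}\mathbf 1_{I(t)}dt$ for intervals $I(t)\ni n$. Since $\sum h_j+\sigma^2h_n\le1+x$,
$$|h^\top Y^{(k)}|\le(1+2\Lambda)\max_{I\ni n}\frac{|\sum_{j\in I}Y_j^{(k)}|}{|I|+\sigma^2}.$$
The right side does not depend on $\theta$. Split each interval at $n$, and split $Y^{(k)}$ into signal and noise.

The signal is a stationary Gaussian sequence of variance at most $\Lambda$. By the dominated ergodic theorem [17], the supremum of its one-sided averages has $L^p$ norm at most $p/(p-1)$ times that of one term.

The real and imaginary parts of the noise sums are Gaussian random walks $X_j$ with step variance at most $\sigma^2$. The supermartingale $\exp\{2t(X_j-tj)/\sigma^2\}$ gives
$$\mathbb P\Big(\sup_j\frac{X_j}{j+\sigma^2}>t\Big)\le e^{-2t^2}.$$
The maximum over $I$ therefore has bounded moments of every order. Square it and average over $k$. ∎

**Lemma 2.** *Let $\partial$ be either partial derivative on $\Theta$, let $S=C^{-1/2}(\partial C)C^{-1/2}$, and let $M$ be as in (7). Then:*

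*(i) $\|S\|\lesssim1$, $\|S\|_F\lesssim\sqrt\nu$ and $|\partial\nu|\lesssim\nu$;*

*(ii) $\|C^{1/2}MC^{1/2}\|_F+\|C^{1/2}(\partial M)C^{1/2}\|_F\lesssim\nu^{-1/2}$;*

*(iii) $|C^{1/2}h|+|C^{1/2}\partial h|+|\partial P_n|\lesssim1$.*

*In particular, $C\asymp C_0$ and $\nu\asymp\nu(\theta_0)$ on $\Theta_0$.*

*Proof.* Put $g=\sigma^2C^{-1}e_n=e_n-h$, so that $\sum|g_j|\le2$ by Lemma 1. From $H=I-\sigma^2C^{-1}$ we obtain
$$\partial H=(I-H)^{1/2}S(I-H)^{1/2},\qquad C^{1/2}\partial h=C^{-1/2}(\partial C)g,\qquad \partial P_n=g^\top(\partial C)g .$$
Also, $|C^{1/2}h|^2=x-P_n\le x$.

*Case 1: $\partial=\partial_x$, or $1-a\ge\varepsilon_0$.* By (14), the derivative of $A_a^{-1}$ in $\log\eta_a$ lies between $\pm A_a^{-1}$. Hence $\pm\partial_aA_a\le2A_a/(1-a)$ for $a<1$. For either derivative in this case, it follows that $\pm\partial C\le4xA_a$.

We can therefore write $S=H^{1/2}XH^{1/2}$ with $\|X\|\le4$. This gives $\|S\|\le4$ and, by Hölder's inequality for Schatten norms, $\|S\|_F\le4\|H\|_F=4\sqrt\nu$. Further,
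$$|C^{1/2}\partial h|^2=\sigma^4|SC^{-1/2}e_n|^2\le16\sigma^4(HC^{-1})_{nn}\le16P_n,\qquad |\partial P_n|\le4x\,g^\top A_ag\le16x .$$

*Case 2: $\partial=\partial_\tau$ and $1-a<\varepsilon_0$.* The entries of $\partial C$ are $O(\varepsilon_0N)$, so
$$\|S\|_F\lesssim\frac{\varepsilon_0N^2}{\sigma^2}=\frac N{N+\sigma^2}.$$
Since $\varepsilon_0\le1/N$, (15) gives $\|A_a\|\ge2N/3$. Hence $N/(N+\sigma^2)\lesssim\|H\|\le\min\{1,\sqrt\nu\}$. Also,
$$|C^{1/2}\partial h|\lesssim\varepsilon_0N^{3/2}/\sigma\le\tfrac12,\qquad |\partial P_n|\lesssim\varepsilon_0N\le1 .$$

In both cases, $|\partial\nu|\le2\|H\|_F\|S\|_F\lesssim\nu$. Part (ii) follows from $C^{1/2}MC^{1/2}=xH/\nu$ and
$$C^{1/2}\,\partial(C^{-1}H)\,C^{1/2}=S-HS-SH.$$
The last assertion follows by integrating (i) along a segment. ∎

### B. Accuracy of the Correlation Estimate

**Lemma 3.** *The coordinate $\hat\tau$ of $\hat\alpha$ satisfies $\|\min\{1,|\hat\tau-\tau_0|\}\|_p\lesssim\delta$.*

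*Proof.* Put
$$\varepsilon=1-\alpha,\qquad \ell=\min\{N,1/\varepsilon\},\qquad \delta_0=\Big(1+\frac{\sigma^2}\ell\Big)\sqrt{\frac\ell{NW}} .$$
Row sums give $\|A_\alpha\|\le2\ell$, so $\nu\le\Lambda^2\sigma^{-4}\operatorname{tr}A_\alpha^2\lesssim N\ell/\sigma^4$. Also, $\ell/N\le2/(1+N\varepsilon)$. Therefore $\delta_0\lesssim\delta$.

*Step 1: fluctuations.* Let $\nabla$ be the first difference matrix. By (14), $\nabla A_\alpha\nabla^\top\le4\eta I\le4\varepsilon I$. Summation by parts writes any combination $\sum_jc_jw_j^-$ as $\nabla^\top z$ with $|z|\le b|c|$. The quadratic form of $A_\alpha$ is therefore at most $4\varepsilon b^2$ on unit vectors in the span of the $w_j^-$. In particular, $v_b^-(\alpha)\le4\varepsilon b^2$.

Apply (13) with $G=I/W$ and $M=J^{-1}\sum_jw_j^\pm(w_j^\pm)^\top$. Since $J\ge N/(4b)$,
$$
\|V_b^+-rv_b^+(\alpha)\|_p\lesssim(\ell+\sigma^2)\sqrt{\frac b{NW}},\qquad \|V_b^--rv_b^-(\alpha)\|_p\lesssim(\varepsilon b^2+\sigma^2)\sqrt{\frac b{NW}} . \tag{16}
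$$

*Step 2: the selected scale.* Recall that $1\le r\le\Lambda$. For $b\le\ell$, (15) gives $rv_b^+(\alpha)\ge2b/3$. The largest power of two not exceeding $\min\{\ell,N/2\}$ is larger than $\ell/4$. By (16) and Markov's inequality, it fails the test in Algorithm 1 with probability $O(\delta_0^p)$.

For $b\ge12\Lambda\ell$, we have $rv_b^+(\alpha)\le2\Lambda\ell\le b/6$. Such a scale passes with probability $O(\delta_0^p(\ell/b)^{p/2})$, and these bounds sum geometrically.

Outside an event of probability $O(\delta_0^p)$, we thus have $\ell/4<b^*<12\Lambda\ell$. Then $\hat b$ belongs to a deterministic set of $O(1)$ integers $b$, each satisfying
$$b\asymp\ell,\qquad b\le\ell,\qquad \alpha\in I_b. \tag{17}$$

*Step 3: $-R_b'\ge b/6$ on $I_b$.* For $b=1$, this follows from $R_1=(1-a)/(1+a)$. For $b\ge2$, let $s_1,\dots,s_{2b}$ be the signs of $w_1^-$. Then
$$2b\,(v_b^-)'(a)=\sum_{i\ne j}s_is_j|i-j|a^{|i-j|-1}.$$
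At $a=1$, the sum equals $-2\sum_k(s_1+\dots+s_k)^2=-\frac23(2b^3+b)$. On $I_b$, it differs from this value by at most $(1-a)\sum_{i,j}(i-j)^2\le\frac23b^3$. Hence $-(v_b^-)'\ge b^2/3$. The claim follows because $v_b^-\ge0$, while $v_b^+$ is increasing and at most $2b$.

*Step 4: inversion.* Fix $b$ as in (17), and let $\hat\alpha_b$ be the estimate computed at that scale. Projection onto the interval $R_b(I_b)$ does not increase the distance to $R_b(\alpha)$. By Step 3 and $rv_b^+(\alpha)\ge2b/3$,
$$|\hat\alpha_b-\alpha|\le\frac{18}{b^2}\Big(|V_b^--rv_b^-(\alpha)|+R_b(\alpha)\,|V_b^+-rv_b^+(\alpha)|\Big). \tag{18}$$
Here $R_b(\alpha)\le6\varepsilon b\le6$. Using (16), we get
$$\|\hat\alpha_b-\alpha\|_p\lesssim\Big(\varepsilon+\frac{\sigma^2}{\ell^2}\Big)\sqrt{\frac\ell{NW}}\le(\varepsilon+\varepsilon_0)\delta_0 .$$
To check the last inequality, note that its left side equals $\varepsilon\delta_0$ if $\ell=1/\varepsilon$, and that $\varepsilon_0\delta_0=\sigma^2/(N^2\sqrt W)$ if $\ell=N$.

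Finally, $\min\{1,|\hat\tau-\tau_0|\}\le2|\hat\alpha-\alpha|/(\varepsilon+\varepsilon_0)$. Sum over the $O(1)$ scales and add the exceptional event of Step 2. ∎

### C. Substituting Estimated Parameters

The same data are used to fit the parameters and to form the estimates. The next lemma requires no independence between the two.

**Lemma 4.** *Let $F$ be a continuously differentiable random function on $\Theta_0$, and let $\bar\theta\in\Theta_0$ be random. Suppose that $\sup_\theta\||\nabla F(\theta)|\|_p\lesssim c_1$ and $\||\bar\theta-\theta_0|\|_p\lesssim c_2$ for every $p$. Then $\|F(\bar\theta)-F(\theta_0)\|_p\lesssim c_1c_2$.*

*Proof.* Extend $F$ to $\mathbb R^2$ by composing it with the projection onto $\Theta_0$. Let $O_t$ be its oscillation on the disc of radius $t$ about $\theta_0$. Morrey's inequality [18] bounds $O_t$ by a constant times $t$ times the $L^{2p}$ average of $|\nabla F|$ on that disc. By Fubini's theorem, $\|O_t\|_{2p}\lesssim c_1t$. Hence
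$$
\|F(\bar\theta)-F(\theta_0)\|_p\le\|O_{c_2}\|_p+\sum_{j\ge0}\|O_{2^{j+1}c_2}\|_{2p}\,\mathbb P(|\bar\theta-\theta_0|>2^jc_2)^{1/(2p)} .
$$
The moment bound of order $4p$ makes the last factor $O(4^{-j})$, so the total is $O(c_1c_2)$. ∎

### D. Proof of Theorem 3

Let $\bar\tau$ be the projection of $\hat\tau$ onto $[\tau_0-1,\tau_0+1]$, and let $\Omega=\{\bar\tau=\hat\tau\}$. By Lemma 3,
$$\|\bar\tau-\tau_0\|_p+\mathbb P(\Omega^c)^{1/p}\lesssim\delta. \tag{19}$$
Write $\Phi(\theta)=\mathbb E\Phi(\theta)+Z(\theta)$. On $\Theta_0$, (13) and Lemma 2 give
$$\|Z(\theta)\|_p+\||\nabla Z(\theta)|\|_p\lesssim\gamma .$$
Integrating Lemma 2(i) in $\tau$ gives $\|C^{-1/2}(A_\alpha-A_a)C^{-1/2}\|_F\lesssim\sqrt\nu\,|\tau-\tau_0|$. Since $|\bar D|\lesssim1$, (6), Lemma 2(ii) and the Cauchy–Schwarz inequality yield
$$|\mathbb E\Phi(\theta)-\bar D|=|\bar D\operatorname{tr}(M(A_\alpha-A_a))|\lesssim|\tau-\tau_0| . \tag{20}$$

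*First pass.* Lemma 4 with $c_2=1$ gives $\|Z(1,\bar\tau)\|_p\lesssim\gamma$. Clipping is a contraction that fixes $D(f)$, and it keeps the error bounded on $\Omega^c$. By (19) and (20), $\|x_1-D(f)\|_p\lesssim\mathcal E$.

*Second pass.* Apply Lemma 4 to $\bar\theta=(x_1,\bar\tau)$ with $c_2=\mathcal E$. With (19) and (20), this gives
$$\|\widetilde D-\operatorname{clip}\Phi^*\|_p\lesssim\delta+\gamma\mathcal E .$$
The mean $\bar D$ of $\Phi^*$ lies in the clipping interval, at distance at least $1/4$ from its ends. Hence $|\operatorname{clip}\Phi^*-\Phi^*|\le4Z(\theta_0)^2$, which has $L^p$ norm $O(\gamma^2)$. Since $\|\Phi^*-D(f)\|_p\lesssim|\Delta|+\gamma$, both parts of (9) hold in every $L^p$.

*The spectrogram.* Let $F(\theta)=\mathcal Q(hh^\top)$. By Lemma 2(iii), $C_0^{1/2}\partial(hh^\top)C_0^{1/2}$ has trace norm $O(1)$ on $\Theta_0$. So (6) and (13) give $\||\nabla F|\|_p\lesssim1$.

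Lemma 4 with $\bar\theta=(\widetilde D,\bar\tau)$ bounds the contribution of $\Omega$ to the first term of (10) by $O(\mathcal E)$. By Lemma 1, the contribution of $\Omega^c$ is at most
$$2\,\|\sup_\Theta F\|_4\,\mathbb P(\Omega^c)^{1/4}\lesssim\delta .$$
The function $P_n$ is bounded and Lipschitz on $\Theta$, so the second term of (10) is also $O(\mathcal E)$. The final assertion follows from $\mathbb E\widehat D_n+P_n-D(f)=\kappa_n\Delta$. ∎

### E. Proof of Corollary 1

We may assume $\mathcal E\le1/4$, since the error is bounded. The signal is a linear image of independent innovations, so its covariance lies between $(1\pm\zeta)A_\alpha\otimes T(D)$. Thus (13) remains valid. The matrices $M\otimes G$ that define $V_b^\pm$ and $\Phi$ are positive semidefinite, so the means of these statistics change by factors in $[1-\zeta,1+\zeta]$.

In Step 2 of Lemma 3, the bounds $2b/3$ and $b/6$ become $b/2$ and $5b/24$. These remain separated from the threshold $b/3$. In (18), the additional error is $O(\zeta v_b^-(\alpha)/b^2)=O(\zeta\varepsilon)$. Hence (19) holds with $\delta+\zeta$, and (20) gains a term $O(\zeta)$.

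The argument for the first pass, applied at $(x_1,\bar\tau)$, gives $\|\widetilde D-D(f)\|_2\lesssim\mathcal E+\zeta$. The spectrum of window $n$ is a convex combination of $D_1,\dots,D_n$, so it is within $\Lambda\zeta$ of $D$. ∎

## Appendix C: Proof of Theorem 4

Again take $d=1$. Lemma 2 gives $\nu\asymp\nu_\alpha$. On the interval in (b), $|\tau-\tau_0|\le\log2$, so Lemma 2 also gives $\mathcal R(a)\asymp\mathcal R(\alpha)$.

### A. Upper Bounds

If $W<4$ or $W\nu_\alpha<1$, both claimed rates have order one and the bounds are immediate. Otherwise, for $1\le m\le W/4$, the kernel (12) has trace one and satisfies $\|G_m\|_F^2\le8m/W$.

Its mean $\bar D$ is the de la Vallée Poussin sum of $D$ at $f$. The error of this sum is at most four times the error of best uniform approximation by trigonometric polynomials of degree $m$. By Jackson's theorem, that error is $O(m^{-s})$ on $\mathcal D$ [19, Ch. III].

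Let $m_0=\min\{W/4,(W\nu_\alpha)^{1/(2s+1)}\}$. For deterministic $m\asymp m_0$ with $m\le W/4$,
$$\mathcal E^2\lesssim m^{-2s}+\frac m{W\nu_\alpha}+\delta^2\lesssim\mathcal R(\alpha).$$
The risk with kernel $G_m$ is $O(\mathcal E^2)$, by (9) if $\mathcal E\le1/4$ and by clipping otherwise.

On $\Omega$ we have $\nu_{\hat\alpha}\asymp\nu_\alpha$, so $\hat m$ is one of $O(1)$ such values of $m$. Summing their risks and adding $O(\mathbb P(\Omega^c))=O(\delta^2)$ proves (a).

For known $\alpha$, use $\Phi(1,\alpha)$ with $m=\lfloor m_0\rfloor$. By (6) and (13), its bias is $O(m^{-s})$ and its variance is $O(m/(W\nu_\alpha))$. This proves the upper bound in (c).

### B. Lower Bounds

We use Le Cam's two-point bound [20, Ch. 2]. If two admissible laws have Kullback–Leibler divergence at most $1/2$ and their targets differ by $t$, every estimator has risk $\gtrsim t^2$ under one of them.

Suppose that two centered Gaussian laws have covariance matrices, or precision matrices, $\Gamma_0$ and $\Gamma_1$. Let $X=\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I$. If $\|X\|\le1/2$, their divergence in one direction is
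$$\tfrac12\operatorname{tr}\big(X-\log(I+X)\big)\le\|X\|_F^2 .$$
Below, $c>0$ is sufficiently small in terms of $s$ and $\Lambda$.

*Resolution.* Choose $k\in\{W,2W\}$ with $|\cos2\pi kf|\ge1/2$, which the double angle formula allows. The two spectra $1+cW^{-s}(1\pm\cos2\pi k\beta)$ belong to $\mathcal D$ and have the same matrix $T(D)$. They differ at $f$ by at least $cW^{-s}$. This gives the first term of (11).

*Sample size.* Let $w=\min\{1,(W\nu_\alpha)^{-1/(2s+1)}\}$. Fix a smooth even $\varphi$ supported in $[-\frac12,\frac12]$, with $0\le\varphi\le\varphi(0)=1$. Put
$$g(\beta)=cw^s\sum_{j\in\mathbb Z}\Big[\varphi\Big(\frac{\beta-f+j}w\Big)+\varphi\Big(\frac{\beta+f+j}w\Big)\Big].$$
Both $1$ and $1+g$ belong to $\mathcal D$, and $g(f)\ge cw^s$. For their covariance matrices, $X=H(1,\alpha)\otimes T(g)$. Hence $\|X\|\le2c$ and
$$\|X\|_F^2\le\nu_\alpha W\int g^2\lesssim c^2\nu_\alpha Ww^{2s+1}\le c^2 .$$
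This gives the second term. Neither pair changes $\alpha$, so (c) is proved.

*Unknown correlation.* Let $t=c\,[W(1+N(1-\alpha))]^{-1/2}$. Compare the flat spectrum $1$ and correlation $\alpha$ with the flat spectrum $1+t$ and the correlation $a$ defined by $\eta_a=\eta/(1+t)$. Since $1-a=2\eta_a/(1+\eta_a)$, we have $\alpha\le a\le(1+\alpha)/2$.

Adding noise cannot increase the divergence, so it suffices to compare the noiseless signals. Each consists of $W$ independent vectors in $\mathbb R^N$. By (14), their precision matrices are
$$\Gamma_0=\eta L_++\eta^{-1}L_-+L_0,\qquad \Gamma_1=\frac{\eta L_+}{(1+t)^2}+\eta^{-1}L_-+\frac{L_0}{1+t}.$$
The terms in $L_-$ cancel, so $0\le\Gamma_0-\Gamma_1\le2t(\eta L_++L_0)\le2t\Gamma_0$. Therefore $\|X\|\le2t$, and
$$\|X\|_F^2\le\|X\|\operatorname{tr}(-X)\le4t^2\operatorname{tr}\big(A_\alpha(\eta L_++L_0)\big)=4t^2\Big(\frac{(N-1)(1-\alpha)}2+1\Big).$$
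The total divergence is at most $4c^2$, and the targets differ by $t$. This gives the third term of (11). The largest of the three lower bounds has order $\mathcal R(\alpha)$, which proves (b). ∎
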